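# MPC without terminal constraints near the boundary of the viability kernel: sharp horizon lengths for anti-stable single-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampled-data Model Predictive Control (MPC) with quadratic costs for controllable continuous-time linear systems with $n\ge2$ states, one bounded input, and all eigenvalues in the open right half-plane. The convex state constraints are assumed not to touch the viability kernel. Let $\sigma$ be the smallest real part of an eigenvalue. To leading order, it takes the horizon $\sigma^{-1}\ln(1/\eta)$ to steer all viable states at distance $\eta$ from the kernel's boundary into a fixed compact terminal set in its interior. We show that MPC without a terminal set needs between $1-1/n$ and $1$ times this horizon for recursive feasibility and asymptotic stability, and that both factors occur. We determine the factor exactly if the eigenvalues form non-real pairs with distinct real parts and no frequency is an integer multiple of another. It is then smaller than one, depends only on the real parts, and equals $1/2$ in the plane.

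## I. Introduction

The viability kernel is the largest set on which MPC can be recursively feasible. For constrained linear-quadratic problems, MPC without terminal conditions stabilises each compact subset of the kernel's interior if the prediction horizon is long enough. This was shown in [1] for discrete time and by Esterhuizen, Worthmann and Streif [2] for continuous time. For states at distance $\eta$ from the boundary, [2, Cor. 2] leads to a horizon of order $\eta^{-1}\ln(1/\eta)$. As the example in [2] illustrates, this bound is only sufficient. See [3, Sec. 6.3] for a survey of refined estimates.

The proofs in [1], [2] first show that the predicted trajectory reaches a neighbourhood of the origin. The same holds for schemes with a weighted terminal cost [4] or a weighted tail [5], whose certified regions lie in the set of states that can be steered to such a neighbourhood within the horizon, cp. [5, Thm. 9]. These backward reachable sets are also the domains of MPC with a terminal constraint. They approach the kernel exponentially fast, see [6], [7] for discrete time. For the systems considered here, the resulting horizon is $\sigma^{-1}\ln(1/\eta)$ to leading order, and no argument that relies on reaching a fixed compact subset of the interior can lower it.

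We ask whether the closed loop really needs to look that far ahead. On the boundary of the kernel, the viable control is determined by the normal vector [8], [9]. A prediction that is much too short to reach the origin may still identify this vector well enough.

We treat controllable anti-stable systems with $n\ge 2$ states, one bounded input and quadratic costs, whose state constraints do not touch the kernel. In this class, dropping the terminal constraint saves at most the fraction $1/n$ of the horizon, and it may save nothing. For non-resonant oscillatory modes with distinct growth rates, it always saves at least the fraction $1/(2n-2)$, and we compute the saving exactly. In the plane, it is one half. Since the origin is out of reach within such horizons, the proof works with the adjoint variable and the distance to the boundary instead of a relaxed Lyapunov inequality.

Section II introduces the setting and the benchmark given by terminal sets. Section III contains the bounds that hold for the whole class. The exact rate, our main result, is derived in Section IV. Section V gives an example with real eigenvalues in which nothing is saved, and Section VI concludes. Two auxiliary proofs are given in the appendix.

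**Notation:** $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set, $\|\cdot\|$ is the induced matrix norm, and $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$. We write $y\lesssim y'$ if $y\le Ky'$ with a constant $K$ that depends only on the problem data, including the time shift but not the horizon $T$. We write $y\asymp y'$ if also $y'\lesssim y$. Statements involving $T$ are meant for all sufficiently large $T$.

## II. Problem setting

Let $n\ge2$ and consider

$$\dot x(t)=Ax(t)+bu(t),\qquad x(t)\in X\subset\mathbb R^n,\quad u(t)\in[-1,1],\tag{1}$$

with measurable controls. A solution $(x,u)$ that satisfies both constraints is called *admissible*.

**(A1)** The pair $(A,b)$ is controllable, and the smallest real part $\sigma$ of an eigenvalue of $A$ is positive.

We set $v(t):=-e^{-At}b$ and $\varepsilon(t):=\|e^{-At}\|$, so that $e^{-\sigma T}\le\varepsilon(T)\lesssim T^{n-1}e^{-\sigma T}$. Every solution satisfies

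$$x(0)=\int_0^t v(s)u(s)\,\mathrm ds+e^{-At}x(t).\tag{2}$$

**(A2)** The set $X$ is compact and convex, and its interior contains
$$\mathcal A:=\Big\{\int_0^\infty v(s)u(s)\,\mathrm ds:\ |u|\le1\Big\}.$$

By (2), $\mathcal A$ is the viability kernel of (1). It is the closure of the null controllable region [9]. It is compact, convex and symmetric, and it contains the origin in its interior.

The stage cost $\ell(x,u)$ is a positive definite quadratic form, scaled such that $\partial_u^2\ell=1$. For a fixed symmetric matrix $P_0\succeq0$, the optimal control problem (OCP) at the state $\hat x$ is to minimise

$$J_T(\hat x,u):=\int_0^T\ell(x(t),u(t))\,\mathrm dt+x(T)^\top P_0\,x(T)$$

over all admissible pairs on $[0,T]$ with $x(0)=\hat x$. The scheme of [2] has $P_0=0$. The value function $V_T$ is convex, with $V_T=\infty$ at infeasible states. It is finite on a neighbourhood of $\mathcal A$, since a control that keeps one trajectory in $\mathcal A$ keeps nearby trajectories in $X$ on $[0,T]$. Each feasible OCP has a unique minimiser.

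We fix a time shift $\delta>0$ and let $T=N\delta$, $N\in\mathbb N$. MPC applies the minimiser on $[0,\delta)$ and then solves the OCP at $x(\delta)$. The *basin of attraction* $\mathcal S_T\subseteq\mathcal A$ consists of the initial states for which all these OCPs are feasible and the closed loop converges to the origin.

**Definition 1.** The *depth* of $x\in\mathbb R^n$ is $d(x):=1-\min\{\lambda\ge0:x\in\lambda\mathcal A\}$. The *margin* of the horizon $T$ is
$$\varrho(T):=\sup\{d(x):x\in\mathcal A\setminus\mathcal S_T\},\qquad \sup\emptyset:=0 .$$

The depth is negative outside $\mathcal A$, and $d(x)\asymp\operatorname{dist}(x,\partial\mathcal A)$ on $\mathcal A$. Hence $\varrho(T)$ measures the width of the boundary layer in which MPC can fail.

For $q\in\mathbb R^n$ and $t\in\mathbb R$, define
$$q_t:=e^{-A^\top t}q,\qquad f_q(t):=q^\top v(t),\qquad h(q):=\int_0^\infty|f_q|\,\mathrm dt,\qquad z(q):=\int_0^\infty v\operatorname{sgn}f_q\,\mathrm dt .$$
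Then $f_{q_t}=f_q(t+\cdot)$. By controllability, the analytic function $f_q$ vanishes identically only if $q=0$. The support function of $\mathcal A$ is the norm $h$, and for $q\neq0$ the point $z(q)$ is the unique maximiser of $q^\top x$ on $\mathcal A$.

With $\Delta(q,x):=h(q)-q^\top x$, we have

$$d(x)=\min_{q\ne0}\frac{\Delta(q,x)}{h(q)}.\tag{3}$$

We call a minimiser $\nu$ a *normal* of $x$. It satisfies $x=(1-d(x))z(\nu)$. Multiplying (2) by $q^\top$ gives

$$\Delta(q,x(0))=\Delta(q_t,x(t))+\int_0^t\big(|f_q|-f_qu\big)\,\mathrm ds .\tag{4}$$

The integrand is nonnegative. It is the loss caused by deviating from the bang-bang control $\operatorname{sgn}f_q$, which generates the boundary trajectories of [8], [9].

The following elementary fact is our benchmark. It is an explicit version, for (1), of the exponential convergence in [6], [7].

**Proposition 1.** *Let A1 and A2 hold, and fix a compact set $X_f\subset\operatorname{int}\mathcal A$ with $0\in X_f$. Let $\mathcal R_T$ be the set of states that can be steered admissibly into $X_f$ within time $T$. Then $\sup\{d(x):x\in\mathcal A\setminus\mathcal R_T\}\asymp\varepsilon(T)$.*

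*Proof.* Choose $\lambda<1$ with $X_f\subseteq\lambda\mathcal A$, and a unit vector $q$ with $|q_T|=\varepsilon(T)$. If $(1-\eta)z(q)\in\mathcal R_T$, then (4) gives $\eta h(q)\ge(1-\lambda)h(q_T)$, so $\eta\gtrsim\varepsilon(T)$. Conversely, the states that can be steered to the origin in time $T$ form a compact convex set with support function $h(q)-h(q_T)\ge(1-K\varepsilon(T))h(q)$. ∎

## III. Bounds on the basin of attraction

Assumptions A1 and A2 hold from now on. We parametrise optimal trajectories by their initial adjoint.

For $p\in\mathbb R^n$, the *extremal of $p$* is the admissible pair $(x,u)$ that minimises $J_T(x(0),u)-p^\top x(0)$ with free initial state. This functional is strongly convex on $\mathbb R^n\times L^2(0,T)$. Hence the extremal exists, is unique, and depends continuously on $p$. It solves the OCP at $x(0)$. Conversely, the solution of the OCP at any $\hat x\in\mathcal A$ is the extremal of a subgradient $p\in\partial V_T(\hat x)$.

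Choose $\tau_0>0$ such that $\mathcal A+e^{-As}X\subset\operatorname{int}X$ for all $s\ge\tau_0$, and put $S:=T-\tau_0$. By (2), every admissible trajectory on $[0,T]$ lies in $\operatorname{int}X$ on $[0,S]$.

**Proposition 2.** *Let $(x,u)$ be the extremal of $p$, and let $\dot\psi=-A^\top\psi-\nabla_x\ell(x,u)$, $\psi(0)=p$. Then $|\psi(t)-p_t|\lesssim1$ and $\psi(S)\in\partial V_{\tau_0}(x(S))$. Almost everywhere on $[0,S]$,*

$$u=\operatorname{sat}(f_p+r),\qquad r(t):=b^\top\!\int_0^te^{-A^\top s}\nabla_x\ell\big(x(t-s),u(t-s)\big)\,\mathrm ds-\partial_u\ell(x(t),0),\tag{5}$$

*and $|r|,|\dot r|\le K_0-1$ with a constant $K_0$ independent of $p$ and $T$. Moreover,*

$$2\int_s^t\ell(x,u)\le\psi(s)^\top x(s)-\psi(t)^\top x(t),\qquad 0\le s\le t\le S.\tag{6}$$

*Proof.* The bounds on $\psi-p_t$, $r$ and $\dot r$ hold because $x$ and $u$ are bounded and $-A$ is Hurwitz.

Given $y\in\mathbb R^n$ and a control $\tilde u$ on $[0,S]$, let $\tilde x$ be the solution with $\tilde x(S)=y$. Set $F(y,\tilde u):=\int_0^S\ell(\tilde x,\tilde u)-p^\top\tilde x(0)$. The state constraint is inactive on $[0,S]$, so $(x(S),u)$ is a local minimiser of $F(y,\tilde u)+V_{\tau_0}(y)$ subject to $|\tilde u|\le1$.

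Integration by parts shows that the partial gradients of $F$ at this point are $-\psi(S)$ and $\partial_u\ell+b^\top\psi=u-f_p-r$. This gives the subgradient inclusion. It also gives $(\partial_u\ell+b^\top\psi)(\bar u-u)\ge0$ for all $\bar u\in[-1,1]$, which is (5). Taking $\bar u=0$ yields
$$\tfrac{\mathrm d}{\mathrm dt}\psi^\top x=-\nabla_x\ell^\top x+b^\top\psi\,u\le-\nabla_x\ell^\top x-\partial_u\ell\,u=-2\ell,$$
and (6) follows. ∎

The extremal control equals $\operatorname{sgn}f_p$ on $[0,S]$ outside the *switching layer* $E:=\{t\in[0,S]:|f_p(t)|\le K_0\}$. Therefore

$$0\le|f_p|-f_pu\le2K_0\mathbf 1_E\quad\text{on }[0,S].\tag{7}$$

To measure $E$, we use the classical sublevel set estimate, see [10]. It states that if $|f^{(i)}|\ge\lambda>0$ on an interval, with $i\ge1$, then $\{|f|\le\alpha\}$ has measure at most $C_i(\alpha/\lambda)^{1/i}$ there.

**Proposition 3.** *Let $q\neq0$, $c>0$ and $1\le k\le n-1$. Suppose that $\max_{0\le i\le k}|f_q^{(i)}|\ge c|q_t|$ on $[t,t+1]$. Then, with a constant depending on $c$,*
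$$|\{s\in[t,t+1]:|f_q(s)|\le\alpha\}|\lesssim(\alpha/|q_t|)^{1/k}\qquad\forall\,\alpha>0 .$$
*For $k=n-1$, the hypothesis holds for all $q$ and $t$ with a common $c$.*

*Proof.* We may assume $\alpha<c|q_t|/2$. The derivatives of $f_q$ up to order $k+1$ are $O(|q_t|)$ on $[t,t+1]$. So this interval splits into boundedly many subintervals, on each of which one derivative of order at most $k$ has modulus at least $c|q_t|/2$. Order zero contributes nothing, and the quoted estimate covers the other orders. The last assertion is Kalman's rank condition. ∎

Next we show that MPC succeeds once a single prediction comes close to the origin. This is in the spirit of [1], [4], but no bound on $V_T(\hat x)$ is assumed. The proof is in Appendix A.

**Proposition 4.** *There are $\tau_1\ge\tau_0$ and a neighbourhood $\mathcal N\subseteq\frac12\mathcal A$ of the origin, both independent of $T$, with the following property. If the optimal trajectory from $\hat x$ satisfies $x(T-\tau_1)\in\mathcal N$, then $\hat x\in\mathcal S_T$. Moreover, the origin is asymptotically stable for the MPC closed loop.*

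We also use standard facts on the unconstrained problem with horizon $\tau$ [11, Ch. 3]. Its value is $x^\top P_\tau x$, where $P_\tau$ converges to the stabilising solution $P\succ0$ of the algebraic Riccati equation. Its optimal pairs satisfy $|x(t)|+|u(t)|\lesssim|x(0)|$ uniformly in $\tau$. Consequently, there is a ball $\mathcal B$ about the origin, independent of $\tau$, on which the constrained and unconstrained problems have the same solution.

**Proposition 5.** *There are constants $0<c_0<K_1$ such that the extremal of any $p$ has the following properties.*

1. *If $|p_T|\le c_0$, then $x(T-\tau_1)\in\frac12\mathcal A$ and $x(0)\in\mathcal S_T$.*
2. *If $|p_T|\ge c_0$, then $|d(x(0))|+|d(x(\delta))|\lesssim\varepsilon(T)$.*
3. *If $|p_T|\ge K_1$, then $d(x(0))<0$.*
4. *For fixed $p$, we have $\liminf_{T\to\infty}d(x(0))>0$.*

*Proof.* 1) Given $\tau_2>0$, choose $c_0$ so small that $|p_T|\le c_0$ implies $|p_t|\le1$ on $I:=[T-\tau_1-\tau_2,T-\tau_1]$. By (6), $\int_I\ell$ is bounded independently of $\tau_2$. Hence $|x(t)|\lesssim\tau_2^{-1/2}$ for some $t\in I$. For large $\tau_2$ this point lies in $\mathcal B$, so the rest of the trajectory obeys a bound of the same order. Fix $\tau_2$ so large that $x(T-\tau_1)\in\mathcal N$, and apply Proposition 4.

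2) We have $|p_t|\ge c_0/\varepsilon(T-t)$. Summing the bound of Proposition 3 over unit intervals gives $|E|\lesssim1$. By (4) and (7),

$$\Delta(p_\delta,x(\delta))\le\Delta(p,x(0))\le\Delta(p_S,x(S))+O(1).\tag{8}$$

The right-hand side is $O(|p_T|)$, and $|p_T|\le\varepsilon(T)|p|$. Now (3) bounds both depths from above. The lower bounds follow from $x(t)\in\mathcal A+e^{-A(T-t)}X$.

3) The function $V_{\tau_0}\ge0$ is bounded on $(1+c)\mathcal A$ for some $c>0$. The subgradient inequality therefore gives $(1+c)h(\psi(S))-\psi(S)^\top x(S)\le O(1)$. Since $\psi(S)=p_S+O(1)$, we get $\Delta(p_S,x(S))\le O(1)-c\,h(p_S)$. If $K_1$ is large, (8) yields $\Delta(p,x(0))<0$.

4) For fixed $p$, (6) bounds $\int_0^S\ell$ independently of $T$. So $x(t)\in\frac12\mathcal A$ at a time $t$ that is bounded independently of $T$. By (4), $\Delta(q,x(0))\ge h(q_t)/2$ for all $q$, and (3) gives the claim. ∎

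**Theorem 1.** *Consider system (1) with $n\ge2$ under Assumptions A1 and A2. Then*
$$\varepsilon(T)^{n/(n-1)}\lesssim\varrho(T)\lesssim\varepsilon(T).$$

*Proof.* Let $\hat x\in\mathcal A\setminus\mathcal S_T$ and $p\in\partial V_T(\hat x)$. Part 1 of Proposition 5 gives $|p_T|>c_0$, and part 2 gives the upper bound.

For the lower bound, we place a very flat switch in the first sampling interval. Put $k=n-1$. By controllability, there are $\nu^*$ and $\nu^\circ$ with
$$f_{\nu^*}(\delta/2+s)=s^k+O(s^{k+1}),\qquad f_{\nu^\circ}(\delta/2)=1 .$$
The Hankel matrix $\big(f_{\nu^*}^{(i+l)}(\delta/2)\big)_{i,l=0}^{k}$ is invertible, so the vectors $(A^\top)^i\nu^*$, $0\le i\le k$, form a basis. Since $A^\top$ commutes with $e^{-A^\top T}$, this implies $|\nu^*_T|\asymp\varepsilon(T)$.

Consider the extremals of $p=m\nu^*-K_0\nu^\circ$ for $m\ge m_0$, where $m_0$ is a large constant. Put $\mu=m^{-1/k}$. The function $f_p+r$ is at most $-1$ at $\delta/2$, and at least $1$ at $\delta/2+K\mu$ for a suitable constant $K$. In between, its derivative is $O(1/\mu)$. By (5), $|u|\le1/2$ on a subinterval of $[0,\delta]$ of length $\asymp\mu$.

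Let $\nu$ be a unit normal of $x(0)$. By Proposition 3, $|f_\nu|\gtrsim\mu^k$ on at least half of this subinterval. Hence

$$\int_0^\delta\big(|f_\nu|-f_\nu u\big)\,\mathrm dt\gtrsim\mu^{k+1}=m^{-n/(n-1)}.\tag{9}$$

By Proposition 5, $d(x(0))$ is bounded below by a positive constant for $m=m_0$, and it is negative for some $m\asymp1/\varepsilon(T)$. Given $c_1>0$, continuity provides an $m$ in between with $d(x(0))=c_1\varepsilon(T)^{n/(n-1)}$. If $c_1$ is small, (4) and (9) give $\Delta(\nu_\delta,x(\delta))<0$. So the first MPC step leaves $\mathcal A$, and $x(0)\notin\mathcal S_T$. ∎

## IV. The oscillatory case

We now determine the exponential rate of $\varrho(T)$ under an additional assumption. It holds on an open and dense subset of the anti-stable matrices without real eigenvalues.

**(A3)** The eigenvalues of $A$ are $\sigma_j\pm\mathrm i\omega_j$, $j=1,\dots,n/2$, where $\omega_j>0$, $\sigma=\sigma_1<\dots<\sigma_{n/2}$, and $\omega_l/\omega_j\notin\mathbb Z$ for $l\ne j$.

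Then $\varepsilon(t)\asymp e^{-\sigma t}$ for $t\ge0$. Each $q$ splits into components in the invariant planes of $A^\top$. The $j$-th component contributes a *mode* $c\,e^{-\sigma_jt}\cos(\omega_jt+\phi)$ to $f_q$, where $|c|$ is comparable to the norm of the component. Let $\Pi_j$ be the projection onto the components with index greater than $j$, and put $k_j:=2j-1$.

The first ingredient is a bound on the curvature of $\partial\mathcal A$, which is proved in Appendix B. See [12] for interior sphere properties of attainable sets in other settings.

**Proposition 6.** *Under A1–A3, $\Delta(q,z(q'))\gtrsim|q-q'|^2$ for all unit vectors $q,q'$.*

It allows us to compare the adjoint, which determines the control that MPC applies, with the normal, which determines the control that loses no depth.

**Proposition 7.** *Let A1–A3 hold, let $(x,u)$ be the extremal of $p$ with $|p_T|\ge c_0$, and let $t_0\in\{0,\delta\}$. Choose $\nu$ such that $\nu_{t_0}$ is a normal of $x(t_0)$ with $|\nu_{t_0}|=|p_{t_0}|$. Put $w:=\nu-p$ and $\Gamma:=\Delta(p_{t_0},z(\nu_{t_0}))$. Then*

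$$\Big|\int_{t_0}^Sv\,(\operatorname{sgn}f_\nu-u)\,\mathrm dt\Big|\lesssim e^{-\sigma T},\tag{10}$$

$$\frac{|w|^2}{|p|}\lesssim\Gamma\lesssim|w|e^{-\sigma T}+\int_E\min\{1,|w|e^{-\sigma t}\}\,\mathrm dt.\tag{11}$$

*Proof.* We express $e^{-At_0}x(t_0)$ through the normal and through (2):
$$\big(1-d(x(t_0))\big)\int_{t_0}^\infty v\operatorname{sgn}f_\nu\,\mathrm dt=\int_{t_0}^Svu\,\mathrm dt+e^{-AS}x(S).$$
Part 2 of Proposition 5 now gives (10). The left inequality in (11) is Proposition 6 after scaling.

We have $\Gamma=\int_{t_0}^\infty\Phi\,\mathrm dt$ with $\Phi:=|f_p|-f_p\operatorname{sgn}f_\nu$. Where $f_p$ and $f_\nu$ have different signs, $|f_p|\le|f_w|$. Hence $0\le\Phi\le2|f_w|$, and the integral over $[S,\infty)$ is $O(|w|e^{-\sigma T})$.

On $[t_0,S]$, set
$$\Psi:=f_w(\operatorname{sgn}f_\nu-u)=\big(|f_\nu|-f_\nu u\big)+\Phi-\big(|f_p|-f_pu\big).$$
By (7), $\Phi-\Psi\le2K_0\mathbf 1_E$. Also $\Phi-\Psi\le4|f_w|$, and so
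$$\Phi\le\Psi+\min\{2K_0,4|f_w|\}\mathbf 1_E .$$
By (10), $\int_{t_0}^S\Psi\,\mathrm dt=O(|w|e^{-\sigma T})$. This proves (11). ∎

The two terms of the minimum in (11), evaluated for a switch of order $k_j$ at time $\theta T$, will lead to the exponents
$$\alpha_j(\theta):=\sigma_j\theta+\sigma\Big(1+\frac1{k_j}\Big)(1-\theta),\qquad\beta_j(\theta):=2\sigma\theta+\frac{2\sigma}{k_j}(1-\theta).$$
Define $\kappa_j:=\min_{\theta\in[0,1]}\max\{\alpha_j(\theta),\beta_j(\theta)\}$.

If $j=1$ or $\sigma_j\ge\sigma(1+1/k_j)$, the minimum is attained at $\theta=0$ and equals $\sigma(1+1/k_j)$. Otherwise $\alpha_j$ is strictly decreasing, $\beta_j$ is strictly increasing, and the minimum is attained where they cross, at a point of $(0,1)$. In all cases,

$$\kappa_j=\sigma\,\frac{2(k_j-g_j)}{2k_j-1-k_jg_j},\qquad g_j:=\min\Big\{\frac{\sigma_j}{\sigma}-1,\ \frac1{k_j}\Big\}.\tag{12}$$

This expression is nondecreasing in $g_j$. Hence $\kappa:=\min_j\kappa_j$ satisfies

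$$1-\frac1n\le\frac\sigma\kappa\le1-\frac1{2n-2}.\tag{13}$$

**Theorem 2.** *Consider system (1) under Assumptions A1–A3, and let $\kappa=\min_{1\le j\le n/2}\kappa_j$ with $\kappa_j$ from (12). Then*
$$T^{-2}e^{-\kappa T}\lesssim\varrho(T)\lesssim T^2e^{-\kappa T}.$$
*In particular, the exponent does not depend on $\ell$, $P_0$, $X$, $b$ or $\delta$.*

*Proof of the upper bound.* Let $\hat x\in\mathcal A\setminus\mathcal S_T$ and $p\in\partial V_T(\hat x)$. Then $|p_T|>c_0$, and so $|p_t|\gtrsim e^{\sigma(T-t)}$ on $[0,T]$.

We first estimate $\mu_t:=|E\cap[t,t+1]|$ for integers $t\in[0,S]$. If $\Pi_jq=0$, then $f_q$ solves a scalar linear differential equation of order $2j$. Hence $\max_{i\le k_j}|f_q^{(i)}|\gtrsim|q|$ on $[0,1]$. This bound persists if $|\Pi_jq|\le c_2|q|$ for a small constant $c_2\in(0,1)$.

Let $j\ge1$ be the smallest index with $|\Pi_jp_t|\le c_2|p_t|$. Proposition 3 gives $\mu_t\lesssim|p_t|^{-1/k_j}$. Minimality of $j$ gives $|p_t|\lesssim|\Pi_{j-1}p_t|\lesssim e^{-\sigma_jt}|p|$. Consequently,
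$$\frac{\mu_t}{|p|}\lesssim e^{-T\alpha_j(t/T)},\qquad(e^{-\sigma t}\mu_t)^2\lesssim e^{-T\beta_j(t/T)}.$$
For each $t$, at least one of these two quantities is therefore $O(e^{-\kappa T})$.

Apply Proposition 7 with $t_0=\delta$, and put $y:=\Gamma/|p|$. Then $|w|/|p|\lesssim\sqrt y$. Since $\kappa\le2\sigma$, we obtain
$$y\lesssim\sqrt y\,e^{-\sigma T}+\sum_t\min\Big\{\frac{\mu_t}{|p|},\sqrt y\,e^{-\sigma t}\mu_t\Big\}\lesssim Te^{-\kappa T}+T\sqrt y\,e^{-\kappa T/2}.$$
It follows that $y\lesssim T^2e^{-\kappa T}$. Moreover, Proposition 3 and (13) give
$$|E\cap[0,\delta]|/|p|\lesssim|p|^{-n/(n-1)}\lesssim e^{-\kappa T}.$$

Let $d^+:=d(x(\delta))$, so that $x(\delta)=(1-d^+)z(\nu_\delta)$. By (3), (4) and (7),
$$d(\hat x)h(p)\le\Delta(p_\delta,x(\delta))+2K_0|E\cap[0,\delta]|=d^+h(p_\delta)+(1-d^+)\Gamma+2K_0|E\cap[0,\delta]| .$$
By compactness of the unit sphere, $h(q_\delta)\le\gamma h(q)$ for all $q$, with some $\gamma<1$. Since $\hat x\notin\mathcal S_T$, its successor $x(\delta)$ is not in $\mathcal S_T$ either, so $d^+\le\varrho(T)$. Thus
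$$d(\hat x)\le\gamma\varrho(T)+O(T^2e^{-\kappa T}).$$
Taking the supremum over $\hat x$ proves the upper bound. ∎

*Proof of the lower bound.* If $\kappa_j=\sigma(1+1/k_j)$, then $\kappa_j\ge\sigma n/(n-1)$, and Theorem 1 gives $\varrho(T)\gtrsim e^{-\kappa_jT}$. It remains to treat an index $j\ge2$ with $\sigma_j<\sigma(1+1/k)$, where $k:=k_j\ge3$. Note that $\sigma_j<2\sigma$. Let $\theta\in(0,1)$ satisfy $\alpha_j(\theta)=\beta_j(\theta)=\kappa_j$.

We construct a prediction with a switch of order $k$ near the time $\theta T$. The optimiser displaces this switch and compensates by moving the early switches. We show that moving the first switch makes the state leave $\mathcal A$.

*Step 1: The flat switch.* Choose $\nu^*,\nu^\circ\in\ker\Pi_j$ with
$$\varphi(s):=f_{\nu^*}(s)=s^k+O(s^{k+1}),\qquad f_{\nu^\circ}(0)=1 .$$
All modes $1,\dots,j$ occur in $\varphi$, because a nonzero solution of an equation of order $2j-2$ has no zero of order $k$. Hence
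$$|\nu^\circ_s|\lesssim|\nu^*_s|\asymp\max\{e^{-\sigma s},e^{-\sigma_js}\}\qquad\forall\,s\in\mathbb R.$$
A single mode dominates as $s\to\pm\infty$. So there is $\bar s$ with $|\varphi(s)|+|\varphi'(s)|\gtrsim|\nu_s^*|$ for $|s|\ge\bar s$.

Every zero $s'\ne0$ of $\varphi$ has order less than $k$. Otherwise $\varphi(s'+\cdot)=c\varphi$ for some $c$, and comparing the amplitudes of modes $1$ and $j$ would give $e^{-\sigma s'}=|c|=e^{-\sigma_js'}$.

*Step 2: A test vector.* Put $s_0:=\frac12\min\{\delta,\pi/\omega_j\}$, $s_i:=s_0+i\pi/\omega_j$, and
$$H:=\sum_{i\ge0}e^{\sigma_js_i}v(s_i)v(s_i)^\top .$$
The series converges since $\sigma_j<2\sigma$. The range of $H$ is the span of the $v(s_i)$, so there is $\xi$ with $H\xi=v(s_0)$.

We claim that the first component of $\xi$ is nonzero. By A3, $M:=e^{-A\pi/\omega_j}$ has exactly $n-1$ distinct eigenvalues. If the claim fails, then $b_i:=e^{\sigma_js_i}f_\xi(s_i)$ is a linear combination of at most $n-3$ geometric sequences with nonzero ratios. So $B(\zeta):=\sum_ib_i\zeta^i$ is a rational function of degree at most $n-3$ that vanishes at infinity.

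The equation $H\xi=v(s_0)$ reads $\sum_ib_iM^iv(s_0)=v(s_0)$. By controllability, no left eigenvector of $A$ annihilates $v(s_0)$. Hence $B=1$ at all $n-1$ eigenvalues of $M$. This is impossible, which proves the claim.

The times $\hat t$ for which the $j$-th mode of $\varphi$ vanishes at $s_0-\hat t$ form an arithmetic progression with step $\pi/\omega_j$. Since $\omega_1/\omega_j\notin\mathbb Z$, the first mode of $f_\xi$ has modulus $\gtrsim e^{-\sigma\hat t}$ at one of any two consecutive terms. We can therefore choose $\hat t$ in this progression with

$$\hat t=\theta T+\frac{\ln T}{2\sigma}+O(1),\qquad|f_\xi(\hat t)|\gtrsim e^{-\sigma\hat t}.\tag{14}$$

*Step 3: A family of extremals.* Let $a\in\mathbb R$ be a constant, to be fixed in Step 4. For $m\ge0$, define $p$ by $p_{\hat t}=m\nu^*+a\nu^\circ$. There is an interval $[m_-,m_+]$ on which $c_0\le|p_T|\le K_1$, with $|p_T|=c_0$ at $m_-$ and $|p_T|=K_1$ at $m_+$. All estimates below are uniform on this interval as $T\to\infty$. We have

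$$m\asymp e^{\sigma(T-\hat t)},\qquad|p_t|\asymp m\max\{e^{-\sigma(t-\hat t)},e^{-\sigma_j(t-\hat t)}\}.\tag{15}$$

Set
$$\mu:=m^{-1/k},\qquad L:=me^{\sigma_j\hat t}\asymp|p|,\qquad D:=e^{-\sigma\hat t}\mu .$$
Then $\mu/L\asymp e^{-T\alpha_j(\hat t/T)}$ and $D^2\asymp e^{-T\beta_j(\hat t/T)}$. From (14) and $k\ge3$ we get

$$LDe^{-\sigma\hat t}=\frac{LD^2}{\mu}\to0,\qquad D^2\gtrsim\frac{e^{-\kappa_jT}}T,\qquad LD\to\infty,\qquad Te^{-\sigma T}=o(D).\tag{16}$$

Outside the window $\mathcal W:=[\hat t-\bar s,\hat t+\bar s]$, Proposition 3 applies to $p$ with exponent $1$. By (15),
$$\int_{E\setminus\mathcal W}e^{-\sigma t}\,\mathrm dt\lesssim\sum_{t=0}^{\lfloor S\rfloor}\frac{e^{-\sigma t}}{|p_t|}\lesssim Te^{-\sigma T}=o(D).$$
On $E\cap\mathcal W$ we have $|\varphi(t-\hat t)|\lesssim1/m$. By Step 1, this set consists of points with $|t-\hat t|\lesssim\mu$ and a remainder of measure $O(m^{-1/(k-1)})=o(\mu)$. In particular, $\int_Ee^{-\sigma t}\,\mathrm dt\lesssim D$.

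Let $\nu=p+w$ be a normal of $x(0)$ with $|\nu|=|p|$. Then (11) with $t_0=0$ gives

$$|w|\lesssim LD.\tag{17}$$

*Step 4: The displacement of the flat switch.* By (5), $u(\hat t+s)\to\operatorname{sgn}\varphi(s)$ for almost all $s\in\mathbb R$. By (2), $x(\hat t+s)\to z(\nu^*_s)$. Dominated convergence in (5) shows that $r(\hat t)$ tends to a limit $r^*$ that does not depend on $a$.

On $[0,S]$, the function $u-\operatorname{sgn}f_p$ vanishes outside $E$. We use the description of $E$ from Step 3 and substitute $t=\hat t+\mu s$ near $\hat t$. This yields

$$\int_0^Sv\,(u-\operatorname{sgn}f_p)\,\mathrm dt=\mu\,G(a)\,v(\hat t)+o(D),\tag{18}$$

where
$$G(a):=\int_{\mathbb R}\big[\operatorname{sat}(s^k+a+r^*)-\operatorname{sgn}(s^k+a)\big]\,\mathrm ds .$$
Since $k$ is odd and $\operatorname{sat}(c)=\frac12\int_{-1}^1\operatorname{sgn}(c+y)\,\mathrm dy$, we have, with real roots,
$$G(a)=\int_{a+r^*-1}^{a+r^*+1}y^{1/k}\,\mathrm dy-2a^{1/k}.$$
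The first term is differentiable at $a=0$ and the second is not. So $G$ does not vanish identically, and we fix $a$ with $G(a)\ne0$.

*Step 5: The compensation.* We claim that, for a constant $c_3>0$,

$$\int_0^Sv\,(\operatorname{sgn}f_\nu-\operatorname{sgn}f_p)\,\mathrm dt=\frac{c_3}LHw+o(D).\tag{19}$$

The integrand vanishes unless $|f_p|\le|f_w|$, and $|f_w(t)|\lesssim LDe^{-\sigma t}$ by (17). On $\mathcal W$ we have $|f_w|=o(1)$ by (16). Proposition 3 with exponent $1/k$ shows that the signs differ there on a set of measure $o(\mu)$, which contributes $o(D)$.

Outside $\mathcal W$, we use Proposition 3 with exponent $1$ and $|p_t|\gtrsim Le^{-\sigma_jt}$. A unit interval at time $t$ then contributes $O(De^{-(2\sigma-\sigma_j)t})$. These bounds are summable, so it suffices to identify the contribution of each fixed bounded time interval.

By the choice of $\hat t$,
$$f_p(t)/L=\pm c\,e^{-\sigma_jt}\sin(\omega_j(t-s_0))+o(1)$$
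in $C^1$ on bounded intervals, with a constant $c>0$. The same holds for $f_\nu/L$, since $|w|/L\lesssim D$. On such an interval, both functions have one simple zero near each $s_i$ and no others. The zero of $f_\nu$ is shifted from that of $f_p$ by $-f_w(s_i)/f_p'(s_i)+o(D)$. This shift contributes
$$\frac{2f_w(s_i)}{|f_p'(s_i)|}v(s_i)+o(D)=\frac{2}{c\,\omega_jL}e^{\sigma_js_i}v(s_i)v(s_i)^\top w+o(D),$$
which proves (19).

By (10) and (16), the left-hand sides of (18) and (19) differ by $o(D)$. Multiplying by $\xi^\top$ gives
$$\frac{c_3}Lf_w(s_0)=\mu\,G(a)f_\xi(\hat t)+o(D).$$
Hence $|f_w(s_0)|\gtrsim LD$ by (14).

*Step 6: Leaving the kernel.* Suppose that $f_w(s_0)>0$; the other case is symmetric. By (17), $f_w\ge c_4LD$ on a fixed neighbourhood of $s_0$ in $(0,\delta)$, with a constant $c_4>0$. The function $f_p$ crosses zero in this neighbourhood with a slope of modulus $\asymp L$. So $-c_4LD/2\le f_p\le-c_4LD/4$ on a subset of measure $\gtrsim D$. There $f_\nu\ge c_4LD/2$, whereas $u=-1$ because $LD\to\infty$. Therefore

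$$\int_0^\delta\big(|f_\nu|-f_\nu u\big)\,\mathrm dt\gtrsim LD^2.\tag{20}$$

It remains to choose $m$. At $m_+$, we have $d(x(0))<0$. At $m_-$, part 1 of Proposition 5 and (4) give
$$d(x(0))h(\nu)\ge\tfrac12h(\nu_{T-\tau_1})\gtrsim|p_T|-|w_T|=c_0-o(1).$$
Thus $d(x(0))\gtrsim1/L$ at $m_-$, while $D^2=o(1/L)$ by (16). By continuity, some $m\in[m_-,m_+]$ satisfies $d(x(0))=D^2/T$.

For this $m$, (4) and (20) give $\Delta(\nu_\delta,x(\delta))<0$. The first MPC step leaves $\mathcal A$, and $\varrho(T)\ge D^2/T\gtrsim T^{-2}e^{-\kappa_jT}$. ∎

We restate the results in terms of the horizon. Let $\bar T(\eta)$ be the smallest horizon such that $(1-\eta)\mathcal A\subseteq\mathcal S_T$ for all horizons $T\ge\bar T(\eta)$. Let $T_f(\eta)$ be the smallest horizon with $(1-\eta)\mathcal A\subseteq\mathcal R_T$, for a fixed terminal set as in Proposition 1.

**Corollary 1.** *Under A1 and A2, as $\eta\to0$, we have $T_f(\eta)\sim\sigma^{-1}\ln(1/\eta)$ and*
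$$1-\frac1n-o(1)\le\frac{\bar T(\eta)}{T_f(\eta)}\le1+o(1).$$
*If A3 holds as well, then*
$$\bar T(\eta)=\frac1\kappa\ln\frac1\eta+O\Big(\ln\ln\frac1\eta\Big),\qquad\frac{\bar T(\eta)}{T_f(\eta)}\to\frac\sigma\kappa\le1-\frac1{2n-2}.$$

*Proof.* The inclusion $(1-\eta)\mathcal A\subseteq\mathcal S_T$ holds if $\varrho(T)<\eta$ and fails if $\varrho(T)>\eta$. Apply Theorems 1 and 2, and argue in the same way with Proposition 1. ∎

Table I lists some values of the limit.

**Table I.** The limit of $\bar T(\eta)/T_f(\eta)$ under A1–A3.

| Case | $\sigma/\kappa$ |
|---|---|
| $n=2$ | $1/2$ |
| $n=4$ and $\sigma_2=(1+g)\sigma_1$ with $0<g\le1/3$ | $(5-3g)/(6-2g)$ |
| $n\ge4$ and $\sigma_2\ge\frac43\sigma_1$ | $1-1/n$ |

**Remark 1.** The states constructed for the lower bounds leave $\mathcal A$ in the first step, so the OCP eventually becomes infeasible. Hence Theorems 1 and 2 and Corollary 1 remain true if only recursive feasibility is required in the definition of $\mathcal S_T$.

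## V. Example

By Table I, the lower factor in Corollary 1 is attained in every even dimension. We show that the upper factor is attained by a planar system with real eigenvalues. Consider
$$\dot x_1=x_1-u,\qquad\dot x_2=2x_2-2u,\qquad X=[-2,2]^2,$$
with $\ell=(3x_1-x_2)^2+x_1^2+u^2/2$ and $P_0=0$. Here $\varepsilon(T)=e^{-T}$, and
$$\mathcal A=\{x:2|x_2-x_1|\le1-x_1^2\}\subset[-1,1]^2$$
has corners at $\pm(1,1)$.

On $[\delta,T]$, take the solution
$$u=1,\qquad x_1=1-\tfrac1{10}e^{t-T},\qquad x_2=1+e^{2(t-T)}.$$
It satisfies $0.7\le3x_1-x_2\le2$. Let $\dot\psi=-A^\top\psi-\nabla_x\ell$ with $\psi_1(T)=0$. Then $\psi_1\ge0$ and $m:=\psi_1(\delta)\asymp e^T$. Choose $\psi_2(\delta)=-\frac12e^{-\delta/2}m$, so that

$$-b^\top\psi(t)=\psi_1(t)+2\psi_2(t)=me^{\delta-t}\big(1-e^{\delta/2-t}\big)+O(1).\tag{21}$$

This exceeds $1$ on $[\delta,3T/4]$. It also exceeds $1$ on $[3T/4,T]$, because there
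$$\psi_2(t)=e^{-2(t-\delta)}\psi_2(\delta)+2\int_\delta^te^{-2(t-s)}(3x_1-x_2)\,\mathrm ds\ge0.7-o(1).$$
Hence $u=\operatorname{sat}(-b^\top\psi)$ on $[\delta,T]$. Extend $(x,\psi)$ backwards to $[0,\delta]$ with this control law. Formula (21) remains valid. By (2), the extension stays within $o(1)$ of $\mathcal A$, so it is admissible.

For every admissible pair $(\tilde x,\tilde u)$ with the same initial state, convexity and integration by parts give
$$J_T(x(0),\tilde u)-J_T(x(0),u)\ge\psi_2(T)\big(2-\tilde x_2(T)\big)+\int_0^T(u+b^\top\psi)(\tilde u-u)\,\mathrm dt\ge0 .$$
So $(x,u)$ is optimal. Since $x_2(\delta)>1$, the first MPC step leaves $\mathcal A$.

It remains to estimate the depth of $x(0)$. By (21), $u$ changes from $-1$ to $1$ in a layer of width $O(e^{-T})$ about $\delta/2$. Choose $t'$ in this layer such that $u(t)-\operatorname{sgn}(t-t')$ has integral zero, and put $s=e^{-t'}$. Then (2) gives
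$$x(0)=(2s-1,\,2s^2-1)-\big(\tfrac1{10}e^{-T},\,0\big)+O(e^{-2T}).$$
The first term lies on the lower boundary arc of $\mathcal A$, away from the corners, where the arc has slope $2s>0$. The shift to the left therefore points into $\mathcal A$, and $d(x(0))\gtrsim e^{-T}$.

With Theorem 1, we obtain $\varrho(T)\asymp e^{-T}$ and $\bar T(\eta)/T_f(\eta)\to1$. In particular, the exclusion of real eigenvalues in A3 cannot simply be dropped.

## VI. Conclusion

We compared MPC with and without a fixed interior terminal set for controllable anti-stable single-input systems of dimension $n\ge2$, with quadratic costs and with state constraints that do not touch the viability kernel. The required horizon grows logarithmically as the initial state approaches the boundary. Dropping the terminal set multiplies it asymptotically by a factor between $1-1/n$ and $1$. Under Assumption A3, this factor is an explicit function of the real parts of the eigenvalues and is smaller than one. MPC then stabilises states from which no admissible trajectory comes near the origin within the horizon. The exact factor remains open for general spectra, for several inputs, and for state constraints that touch the kernel.

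## Appendix

### A. Proof of Proposition 4

We use $P_\tau$, $P$ and $\mathcal B$ from Section III. Recall that $V_\tau(\xi)\ge\xi^\top P_\tau\xi$ for all $\xi$, with equality on $\mathcal B$. Write $|\xi|_P^2=\xi^\top P\xi$. Let $\mathcal N$ be a small ball about the origin in this norm, with $2\mathcal N\subset\mathcal A\cap\operatorname{int}\mathcal B$. In this proof, $o(1)$ refers to $\tau_1\to\infty$ and is uniform in $T>\tau_1+\delta$.

Suppose that $y:=x(T-\tau_1)\in\mathcal N$, and put $x^+:=x(\delta)$. Let $W(\xi)$ be the least running cost of an admissible transfer from $x^+$ to $\xi$ in time $T-\tau_1-\delta$. This function is convex and lower semicontinuous, and its domain is compact. By dynamic programming, $y$ minimises $W+V_{\tau_1}$. Hence $-2P_{\tau_1}y\in\partial W(y)$.

Put $P':=P_{\tau_1+\delta}$, and let $y'$ minimise $W(\xi)+\xi^\top P'\xi$. Monotonicity of $\partial W$ gives $(P'y'-P_{\tau_1}y)^\top(y'-y)\le0$, that is,
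$$(y'-y)^\top P'(y'-y)\le y^\top(P_{\tau_1}-P')(y'-y).$$
Since $P_\tau\to P\succ0$, it follows that $|y'-y|_P\le o(1)|y|_P$. In particular $y'\in\mathcal B$, so $y'$ is also the unique minimiser of $W+V_{\tau_1+\delta}$.

The OCP at $x^+$ is therefore feasible. Its solution passes through $y'$ at time $T-\tau_1-\delta$ and follows the unconstrained solution afterwards. Over the next $\delta$ time units, its transition matrix differs by $o(1)$ from that of the infinite-horizon regulator, which is a strict contraction for $|\cdot|_P$.

We fix $\tau_1$ so large that the new prediction $y^+$ for the time $T-\tau_1$ satisfies $|y^+|_P\le\lambda|y|_P$ with some $\lambda<1$. Then $y^+\in\mathcal N$, and the argument can be repeated at every step. Furthermore,
$$V_T(x^+)\le W(y)+V_{\tau_1+\delta}(y)\le V_T(\hat x)-\int_0^\delta\ell\,\mathrm dt+K|y|_P^2 .$$
Summing along the closed loop gives
$$\int_0^\infty\ell\,\mathrm dt\le V_T(\hat x)+\frac{K|y|_P^2}{1-\lambda^2}.$$
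The closed-loop state is thus square integrable. It is also Lipschitz continuous, so it tends to zero, and $\hat x\in\mathcal S_T$.

For small $\hat x$, we have $|y|\lesssim|\hat x|$, so the last bound applies and is $O(|\hat x|^2)$. Since $\frac{\mathrm d}{\mathrm dt}|x|^2\lesssim\ell$, the closed loop satisfies $|x(t)|\lesssim|\hat x|$ for all $t\ge0$. This proves stability. ∎

### B. Proof of Proposition 6

We first show the following: if $q\ne0$ and $f_\xi$ vanishes at every positive time at which $f_q$ changes sign, then $\xi\in\mathbb Rq$.

Call the smallest index of a nonzero component the *leading index*, and let $j$ be that of $q$. Then $f_q$ changes sign at times $t_i=t^*+i\pi/\omega_j+o(1)$, $i\to\infty$. If $\xi\ne0$ has leading index $l$ and the corresponding mode has phase $\phi$, then $\cos(\omega_lt_i+\phi)\to0$. This forces $\omega_l/\omega_j\in\mathbb Z$, so $l=j$ by A3, and the leading modes of $f_\xi$ and $f_q$ are proportional.

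Choose $c$ such that $\xi-cq$ has no $j$-th component. The function $f_{\xi-cq}$ still vanishes at all $t_i$. If $\xi-cq$ were nonzero, its leading index would be $j$ by the same argument. Hence $\xi=cq$.

Now suppose that the proposition is false. Then there are sequences of unit vectors $q\neq q'$ with $\Delta(q,z(q'))=o(\vartheta^2)$, where $\vartheta:=|q'-q|$. We may assume that $q\to\bar q$ and $q'\to\bar q'$. We have
$$\Delta(q,z(q'))=\int_0^\infty\big(|f_q|-f_q\operatorname{sgn}f_{q'}\big)\,\mathrm dt.$$
By dominated convergence, $f_{\bar q}$ and $f_{\bar q'}$ have the same sign almost everywhere on $[0,\infty)$. The first part then gives $\bar q=\bar q'$.

Along a subsequence, $(q'-q)/\vartheta$ tends to a unit vector $\xi\perp\bar q$. By the first part, $f_{\bar q}$ changes sign at some $\bar t>0$ with $f_\xi(\bar t)\ne0$, say $f_\xi(\bar t)>0$.

On a small fixed interval about $\bar t$, we eventually have $f_{q'}-f_q\ge c\vartheta$ for some $c>0$. At the ends of this interval, $f_q$ has opposite signs and is bounded away from zero. The functions $f_q$ are uniformly Lipschitz there, so $-c\vartheta<f_q<-c\vartheta/2$ on a subset of measure at least $c'\vartheta$, with $c'>0$. On this subset $f_{q'}>0$, and the integrand is at least $c\vartheta$. Hence $\Delta(q,z(q'))\ge cc'\vartheta^2$, a contradiction. ∎
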